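\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Entrywise Identification of Lazy Directed Laplacian Dynamics from One Short Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
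\maketitle

\begin{abstract}
We study the identification of a directed graph Laplacian $L$ on $n$ nodes, with unknown graph structure, from $N$ steps of one trajectory of $x_t=(\I-hL)x_{t-1}+\eps_t$. We assume that the dynamics are lazy, meaning that the diagonal of $\I-hL$ is bounded below by a positive constant. We also assume that the noise entries are independent and sub-Gaussian with comparable variances, and that the initial state is at most $N^{1/4}$ times the noise level. We give an estimator, computed by one linear program per node, that recovers every off-diagonal entry of $hL$ with error $O(\sqrt{\log n/N})$ with high probability. No condition on degrees, connectivity, spectral gap or incoherence is needed, and the rate is minimax optimal. We also show that least squares under the Laplacian constraint is not optimal: for $C\log n\le N\le n^{1/10}$, its worst-case error has the exact order $(\log n/N)^{1/6}$. Both results rest on a maximum principle for the Lyapunov equation, which shows that on any directed graph the state of each node fluctuates no faster than a random walk, up to a constant.
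\end{abstract}

\noindent\textbf{Key words.} Directed Graph, Graph Laplacian, Minimax Rate, System Identification

\noindent\textbf{AMS subject classifications.} 05C50, 62M10, 93E12

\section{Introduction}
\subsection{Background}
In a consensus process, each node of a network moves its state toward the states of its neighbors. With sampling interval $h>0$ and noise $\eps_t$, the process is modeled by
\begin{equation}\label{model}
x_t=(\I-hL)x_{t-1}+\eps_t\qquad(t=1,\dots,N),
\end{equation}
where $L\in\R^{n\times n}$ is a directed graph Laplacian. The edge weight $w_{ij}=-L_{ij}\ge0$ measures the influence of node $j$ on node $i$.

\subsubsection{System identification problem}
Sato and Suzuki \cite{SS} gave fast algorithms for projecting a matrix onto the set of directed graph Laplacians. Their first motivation was to estimate $L$ from $x_0,\dots,x_N$ by solving
\begin{equation}\label{LS}
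\min_{K\in\R^{n\times n}}\ \sum_{t=1}^N\|x_t-(\I-hK)x_{t-1}\|^2\quad\text{subject to $K$ being a graph Laplacian.}
\end{equation}
They assume that the edge set is known, and they treat the computational side of the problem. This leaves two statistical questions. How long must the network be observed if its edges are unknown? Is \eqref{LS}, with all edges allowed, the right estimator?

\subsubsection{Two obstacles}
We are interested in $N\ll n$. Guarantees in this regime usually rely on sparsity and stability, and Laplacian dynamics need not have either. First, a node may have a few strong neighbors and any number of weak ones, whose total effect is not small. Second, $\I-hL$ always has the eigenvalue $1$, and it may have order $n$ eigenvalues arbitrarily close to $1$. The data can then contain far more random walks than time steps, and combinations of these walks can imitate other signals.

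\subsection{Objective and Related Works}
Our objective is to determine how accurately the individual edge weights can be estimated, uniformly over all directed graphs.

Ordinary least squares identifies marginally stable systems without a mixing assumption \cite{SR,SMTJR}, but it needs $N\ge n$. Trajectories of length logarithmic in $n$ suffice for the Lasso when the system is sparse and stable \cite{BM,BIM,FMS}. The support recovery results in \cite{BIM,FMS} also use incoherence, and the Laplacian example in \cite{BIM} adds a multiple of the identity to $L$ to make it stable. Han, Lu and Liu \cite{HLL} obtain entrywise bounds for stationary autoregressions by linear programming. Their bounds depend on a stability margin and on the $\ell_1$ operator norm of the inverse stationary covariance. Tyagi and Efimov \cite{TE} analyze least squares under convex constraints for stable systems, and Mei and Shi \cite{MS} treat sparse regression on many unit root processes. Correlations of velocities are used to reconstruct undirected networks in \cite{TDJ}; see \cite{HRL,Ty} for recent work on topology identification. To our knowledge, no earlier result covers all directed graphs with $N\ll n$.

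Several ingredients of our estimator are borrowed. Controlling empirical moments in the maximum norm is the idea of the Dantzig selector \cite{CT}. Differences serve as instruments for an equation in levels in \cite{AB}, an additional lag is used to handle unit roots in \cite{TY}, and our filter is that of the IVX method \cite{KMS}. The failure of \eqref{LS} that we exhibit is a form of spurious regression \cite{GN,Ph}. It contrasts with the fact that sign constraints alone can regularize as well as the Lasso for suitable designs \cite{SH}.

\subsection{Contribution}
The following results hold under Assumption \ref{ass}: $hL_{ii}\le1-\alpha$ for a fixed $\alpha>0$, the noise entries are independent and sub-Gaussian with comparable variances, and the initial state is at most $N^{1/4}$ times the noise level.
\begin{itemize}
\item We give an estimator that recovers all scaled weights $hw_{ij}$ to accuracy $\delta$ from $N=O(\delta^{-2}\log n)$ steps, for every directed graph (Theorem \ref{main}). It solves $n$ linear programs and needs only the trajectory and $h$. No estimator can do with fewer steps, up to a constant, even on graphs of out-degree at most two (Theorem \ref{fano}). In particular, the length needed to recover the edge set is governed by the smallest weight, with no further dependence on the degrees.

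\item We determine the worst-case accuracy of \eqref{LS}. Its error is $O((\log n/N)^{1/6})$ once $N\ge C\log n$, and this order is attained on an explicit network when $N\le n^{1/10}$ (Theorem \ref{thmLS}). Thus the Laplacian constraint alone does permit identification from logarithmically many steps, but it takes $\delta^{-6}\log n$ of them.

\item We prove that the change of any state over $l$ steps has variance $O(l)$, with a constant that does not depend on the graph (Theorem \ref{diffusive}). This estimate takes the place of stability in our analysis.
\end{itemize}

\subsection{Outline}
Section \ref{sec:pre} fixes notation. Section \ref{sec:fluct} states the problem and bounds the fluctuations of \eqref{model}. Section \ref{sec:id} presents the estimator, proves its optimality, and compares it with least squares. Section \ref{sec:con} lists open questions. The worst-case instance for least squares is constructed in Appendix \ref{app}.

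\section{Preliminaries}\label{sec:pre}
\subsection{Matrices, Vectors and Sequences}
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. For a matrix $A$, we write $\|A\|_{\rm F}$ for the Frobenius norm, $\|A\|_{\max}$ for the largest absolute entry, and $\|A\|_\infty$ for the largest absolute row sum. Note that $\|AB\|_{\max}\le\|A\|_\infty\|B\|_{\max}$.

A scalar sequence $y=(y_0,\dots,y_N)$ is regarded as a vector in $\R^{N+1}$, and $y_t:=0$ for $t<0$. For a sequence of vectors $y_t\in\R^n$, we write $y^{(j)}=(y_{t,j})_t$ for the sequence of $j$-th coordinates. Operators on sequences act on each $y^{(j)}$ separately. Let $S$ be the delay $(Sy)_t=y_{t-1}$, and let $\nabla:=\I-S$. For $0<\theta\le1$, define the high-pass filter
\begin{equation}\label{filter}
H_\theta:=(\I-(1-\theta)S)^{-1}\nabla=\I-\theta\sum_{l\ge1}(1-\theta)^{l-1}S^l .
\end{equation}
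These operators commute. From \eqref{filter} and $\I-H_\theta^2=(\I-H_\theta)(\I+H_\theta)$, we obtain
\begin{equation}\label{filternorms}
\|H_\theta\|\le2,\qquad\|(\I-(1-\theta)S)^{-1}\|\le\theta^{-1},\qquad\|\I-H_\theta^2\|_{\rm F}^2\le9(N+1)\theta .
\end{equation}

We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$, where $C$ depends only on the constants $\alpha$ and $\kappa$ of Assumption \ref{ass}. The sub-Gaussian norm is denoted by $\|\cdot\|_{\psi_2}$. We use the following form of the Hanson--Wright inequality.

\begin{proposition}[\cite{RV}]\label{HW}
Let $n\ge3$, and let $\xi$ have independent centered entries of variance one and sub-Gaussian norm at most $\kappa$. Let $y=\mu+A\xi$ and $y'=A'\xi$ satisfy $\E\|y\|^2\le V$, $\|\Cov y\|\le W$ and $\|\Cov y'\|\lesssim1$. Then, with probability at least $1-n^{-10}$,
\[
|\ip{y}{y'}-\E\ip{y}{y'}|\lesssim\sqrt{V\log n}+\sqrt W\log n,\qquad\|y\|^2\lesssim V+W\log n .
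\]
\end{proposition}

Indeed, $\|A^\top A'\|_{\rm F}\lesssim\sqrt V$ and $\|A^\top A'\|\lesssim\sqrt W$, so \cite[Theorem 1.1]{RV} bounds the quadratic part. Hoeffding's inequality bounds $\mu^\top A'\xi$, and the bound on $\|y\|$ follows from \cite[Theorem 2.1]{RV}. Each proof below applies the proposition at most $100n^2$ times. All these conclusions therefore hold together with probability at least $1-1/n$, and we work on that event.

\subsection{Graphs}
The set of loop-less directed graph Laplacians on $n$ nodes, with arbitrary edge set, is
\[
\cL:=\{L\in\R^{n\times n}\mid L_{ij}\le0\ (i\ne j),\ L\mathbf 1=\mathbf 0\}.
\]
A pair $(i,j)$ with $i\ne j$ is an edge if $w_{ij}=-L_{ij}>0$, and $d_i$ is the number of edges leaving $i$. For $0\le\alpha\le1/2$, put
\[
\cL_\alpha:=\{L\in\cL\mid hL_{ii}\le1-\alpha\ (i=1,\dots,n)\}.
\]
Thus $L\in\cL_\alpha$ if and only if $P:=\I-hL$ is a stochastic matrix whose diagonal entries are at least $\alpha$.

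\section{Noisy Laplacian Dynamics}\label{sec:fluct}
\subsection{Problem Formulation}
Throughout, $n\ge3$, $N\ge\log n$, and
\[
\eta:=\sqrt{\log n/N}.
\]

\begin{assumption}\label{ass}
There are $\alpha\in(0,1/2]$, $\kappa\ge1$ and $\sigma>0$ such that:
\begin{enumerate}
\item[(i)] $L\in\cL_\alpha$;
\item[(ii)] the variables $\eps_{t,j}$ are independent and centered, $\E\eps_{t,j}^2=\sigma_j^2\ge\sigma^2$, and $\|\eps_{t,j}\|_{\psi_2}\le\kappa\sigma$;
\item[(iii)] $x_0$ is deterministic and $\|x_0\|_\infty\le\sigma N^{1/4}$.
\end{enumerate}
\end{assumption}

\begin{framed}
\begin{problem}\label{prob}
Given $h$ and a trajectory $x_0,\dots,x_N$ of \eqref{model}, find estimates $\hat w_{ij}$ for which $\max_{i\ne j}h|\hat w_{ij}-w_{ij}|$ is small.
\end{problem}
\end{framed}

The numbers $\alpha,\kappa,\sigma$ and $\sigma_j$ are not given. Both estimators that we analyze are invariant under rescaling of the data, so we take $\sigma=1$ from now on. Then $1\le\sigma_j^2\lesssim1$. We put $\Sigma:=\mathrm{diag}\{\sigma_1^2,\dots,\sigma_n^2\}$ and $\eps_0:=0$.

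\subsection{A Maximum Principle}
The solution $\Gamma$ of the Lyapunov equation can blow up as $P$ approaches a stochastic matrix. The next lemma shows that the entries of $(\I-P)\Gamma$ stay bounded.

\begin{lemma}\label{maxprinc}
Let $P$ be a nonnegative matrix with row sums at most $\beta<1$ and diagonal entries at least $\alpha>0$. Let $\Gamma=P\Gamma P^\top+\I$. Then
\[
\|(\I-P)\Gamma\|_{\max}\le\frac1{2\alpha^2}.
\]
\end{lemma}
\begin{proof}
The matrix $\Gamma=\sum_{s\ge0}P^s(P^s)^\top$ is symmetric, so $A:=\Gamma P^\top-P\Gamma$ is antisymmetric. The Lyapunov equation gives
\[
A=PAP^\top+P^\top-P .
\]
Let $a=A_{jk}$ be the largest entry of $A$. By antisymmetry, $a=\|A\|_{\max}$ and $A_{jj}=0$. Hence
\[
a=\sum_{l,m}P_{jl}P_{km}A_{lm}+P_{kj}-P_{jk}\le a(\beta^2-P_{jj}P_{kj})+P_{kj}.
\]
It follows that $(1-\beta^2)a\le P_{kj}(1-\alpha a)$, which forces $a\le1/\alpha$.

Next, the Lyapunov equation also gives
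\[
(\I-P)\Gamma(\I+P)^\top=\I+A .
\]
In each row of $\I+P$, the diagonal entry exceeds the sum of the other entries by at least $2\alpha$. Therefore $\|(\I+P)^{-1}\|_\infty\le1/(2\alpha)$. Since $\|\I+A\|_{\max}\le1/\alpha$, the claim follows by transposing the last identity.
\end{proof}

\begin{theorem}\label{diffusive}
Under Assumption \ref{ass}, every node $j$ satisfies
\begin{align}
\Var(x_{t,j}-x_{t-l,j})&\le\frac{l}{\alpha^2}\max_k\sigma_k^2\qquad(0\le t\le N,\ l\ge1),\label{var}\\
\|\Cov(\nabla^2x^{(j)})\|&\lesssim1 .\label{cov}
\end{align}
\end{theorem}
\begin{proof}
Covariances do not depend on $x_0$ and are monotone in $\Sigma$, so we may take $x_0=0$ and $\Sigma=\I$. The case $l>t$ of \eqref{var} then follows from the case $l=t$. The covariances are continuous in $P$. Thus we may replace $P$ by $\beta P$ and $\alpha$ by $\beta\alpha$, where $1/2\le\beta<1$, and let $\beta\to1$ at the end.

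Let $\bar x_t$ be the stationary solution of the modified system. For $t\ge0$, we have $\bar x_t=x_t+P^t\bar x_0$, and the two summands are independent processes. Hence the covariance matrix of $(x_0,\dots,x_N)$ is dominated by that of $(\bar x_0,\dots,\bar x_N)$. Moreover, $\E\bar x_{t+s}\bar x_t^\top=P^s\Gamma$ for $s\ge0$. With $M:=(\I-P)\Gamma$, Lemma \ref{maxprinc} gives
\[
\Var(\bar x_{t,j}-\bar x_{t-l,j})=2\big((\I-P^l)\Gamma\big)_{jj}=2\sum_{s=0}^{l-1}(P^sM)_{jj}\le\frac l{\alpha^2}.
\]
This proves \eqref{var}.

Write $P=\alpha\I+(1-\alpha)Q$ with $\|Q\|_\infty\le1$. Then $P^s$ is the average of the powers of $Q$ under the binomial distribution $\mathrm{Bin}(s,1-\alpha)$. By unimodality, the $\ell_1$ distance between $\mathrm{Bin}(s,1-\alpha)$ and $\mathrm{Bin}(s+1,1-\alpha)$ is at most twice the largest probability of the former. Therefore
\begin{equation}\label{binom}
\|P^s(\I-P)\|_\infty\lesssim(1+s)^{-1/2}.
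\end{equation}
For $s\ge2$, the autocovariance of $\bar x_t-2\bar x_{t-1}+\bar x_{t-2}$ at lag $s$ is
\[
P^{s-2}(\I-P)^4\Gamma=P^{s-2}(\I-P)^3M .
\]
Applying \eqref{binom} to three factors shows that its entries are $O(s^{-3/2})$. At lags $0$ and $1$ they are $O(1)$ by the variance bound above. Thus the covariance matrix of the stationary second differences at node $j$ has bounded absolute row sums, and hence bounded spectral norm. This covers the entries $t\ge2$ of $\nabla^2x^{(j)}$. The other two entries have bounded variance, so \eqref{cov} follows.
\end{proof}

The bound \eqref{binom} also holds for the original stochastic matrix $P$. Since $\E x_t=P^tx_0$, it gives
\begin{equation}\label{mean}
|\E x_{t,j}|\le\|x_0\|_\infty,\qquad\|\E\nabla x^{(j)}\|^2\lesssim\|x_0\|_\infty^2\log(N+1).
\end{equation}
By \eqref{var}, \eqref{mean} and Assumption \ref{ass}(iii),
\begin{equation}\label{second}
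\E x_{t,j}^2\lesssim N,\qquad\E\|\nabla x^{(j)}\|^2\lesssim N .
\end{equation}

\section{Identification of the Edge Weights}\label{sec:id}
\subsection{Proposed Algorithm}
Least squares tests the residuals against the states, which may be large. We test them against filtered increments, at two consecutive times. Define
\begin{equation}\label{instr}
z:=H_\eta\nabla x,\qquad\tau_t:=\frac{6t(N+1-t)}{(N+1)(N+2)}\quad(t=0,\dots,N+1).
\end{equation}
The weights $\tau_t$ remove the boundary terms from a summation by parts. They satisfy
\[
\tau_0=\tau_{N+1}=0,\qquad\sum_t\tau_t=N,\qquad\tau_t\lesssim1,\qquad|\tau_{t+1}-\tau_t|\lesssim1/N .
\]
For a candidate Laplacian $K$, put $r_t(K):=x_t-(\I-hK)x_{t-1}$ and
\begin{equation}\label{moments}
F_0(K):=\sum_{t=1}^N\tau_t\,r_t(K)z_t^\top,\qquad F_1(K):=\sum_{t=1}^N\tau_t\,r_t(K)z_{t-1}^\top .
\end{equation}
Row $i$ of each matrix is an affine function of row $i$ of $K$. The following problem is therefore a linear program with $O(n)$ variables and constraints.

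\begin{framed}
\begin{problem}[moment problem of row $i$]\label{LP}
\begin{align*}
\min_{K_{i1},\dots,K_{in}}\quad&\max\Big\{\max_{j\ne i}|F_0(K)_{ij}|,\ \max_j|F_1(K)_{ij}|\Big\}\\
\text{subject to}\quad&K_{ij}\le0\ (j\ne i),\qquad\textstyle\sum_jK_{ij}=0,\qquad hK_{ii}\le1 .
\end{align*}
\end{problem}
\end{framed}

The entry $F_0(K)_{ii}$ is omitted because its mean at $K=L$ is the unknown number $N\sigma_i^2$.

\begin{algorithm}[ht]
\caption{Identification from filtered increments (for Problem \ref{prob})}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $h$, $x_0,\dots,x_N$
\STATE Compute $z$ by \eqref{instr}, and the coefficients of \eqref{moments}, in $O(Nn^2)$ operations.
\FOR{$i=1,\dots,n$}
\STATE Let row $i$ of $\hat L$ be any solution of Problem \ref{LP}.
\ENDFOR
\ENSURE $\hat L$, with weights $\hat w_{ij}=-\hat L_{ij}$
\end{algorithmic}
\end{algorithm}

We first show that the true Laplacian has a small objective value.

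\begin{lemma}\label{truth}
Under Assumption \ref{ass}, $\|F_0(L)-N\Sigma\|_{\max}+\|F_1(L)\|_{\max}\lesssim N\eta$ on the event of Proposition \ref{HW}.
\end{lemma}
\begin{proof}
We have $z=H_\eta\nabla x=(\I-(1-\eta)S)^{-1}\nabla^2x$. By \eqref{filternorms}, \eqref{second} and \eqref{cov},
\begin{equation}\label{zbounds}
\E\|z^{(j)}\|^2\lesssim N,\qquad\|\Cov z^{(j)}\|\lesssim\eta^{-2}.
\end{equation}
Also, $r_t(L)=\eps_t$, and both $z_t-\eps_t$ and $z_{t-1}$ are determined by $x_0,\dots,x_{t-1}$. Hence $\E F_0(L)=N\Sigma$ and $\E F_1(L)=0$. By Proposition \ref{HW}, each entry deviates from its mean by $O(\sqrt{N\log n}+\eta^{-1}\log n)=O(N\eta)$.
\end{proof}

The next lemma shows that the two moment matrices together determine $K-L$ entry by entry.

\begin{lemma}\label{identity}
Under Assumption \ref{ass}, there is a random matrix $B$ such that, for every $K$,
\begin{equation}\label{key}
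\big(F_1(K)-F_1(L)\big)P^\top-\big(F_0(K)-F_0(L)\big)=h(K-L)B ,
\end{equation}
and $\|B-N\Sigma\|_{\max}\lesssim N\eta$ on the event of Proposition \ref{HW}.
\end{lemma}
\begin{proof}
Write $H=H_\eta$. The sequence $x_t-Px_{t-1}$ equals $x_0$ at $t=0$ and $\eps_t$ afterwards. Applying $H\nabla$ to it gives
\[
z_t-Pz_{t-1}=e_t-e_{t-1},\qquad e_t:=(H\eps)_t+H_{t0}\,x_0,
\]
where $(H_{t0})_t$ is the column of $H$ with index $0$. Since $r_t(K)-r_t(L)=h(K-L)x_{t-1}$, equation \eqref{key} holds with
\[
B:=\sum_{t=1}^N\tau_tx_{t-1}(e_{t-1}-e_t)^\top=\sum_{t=0}^Na_te_t^\top,\qquad a_t:=\tau_{t+1}x_t-\tau_tx_{t-1}.
\]
In coordinates,
\begin{equation}\label{Bkj}
B_{kj}=\ip{H^\top a^{(k)}}{\eps^{(j)}}+x_{0,j}\sum_tH_{t0}\,a_{t,k}.
\end{equation}
Split $a=a'+a''$, where $a'_t:=\tau_{t+1}(\nabla x)_t$ and $a''_t:=(\tau_{t+1}-\tau_t)x_{t-1}$.

\emph{The second term of \eqref{Bkj}.} By \eqref{var} and \eqref{mean}, each $a_{t,k}$ has mean $O(N^{1/4})$ and variance $O(1)$. The same is true of $\sum_tH_{t0}a_{t,k}$, because $\sum_t|H_{t0}|\le2$. By Proposition \ref{HW}, the second term is $O(N^{1/4}(N^{1/4}+\sqrt{\log n}))=O(N\eta)$.

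\emph{Fluctuation of the first term.} By \eqref{second}, $\E\|a'^{(k)}\|^2\lesssim N$ and $\E\|a''^{(k)}\|^2\lesssim1$. Furthermore, $(\nabla^\top a')_N=a'_N=0$, and for $t<N$,
\[
(\nabla^\top a')_t=a'_t-a'_{t+1}=-\tau_{t+1}(\nabla^2x)_{t+1}+(\tau_{t+1}-\tau_{t+2})(\nabla x)_{t+1}.
\]
Hence $\|\Cov(\nabla^\top a'^{(k)})\|\lesssim1$ by \eqref{cov} and \eqref{second}. Since $H^\top=(\I-(1-\eta)S^\top)^{-1}\nabla^\top$, the sequence $H^\top a^{(k)}$ satisfies the same two bounds as $z^{(j)}$ in \eqref{zbounds}. The first term is therefore within $O(N\eta)$ of its mean.

\emph{Mean of the first term.} It is the $(k,j)$ entry of
\[
\sum_{t=1}^N\Big(\E a_t\eps_t^\top-\eta\sum_{l=1}^{t-1}(1-\eta)^{l-1}\E a_t\eps_{t-l}^\top\Big).
\]
The terms $\E a_t\eps_t^\top=\tau_{t+1}\Sigma$ add up to $(N-\tau_1)\Sigma$. For $1\le l<t$,
\[
\E a_t\eps_{t-l}^\top=\tau_{t+1}(P^l-P^{l-1})\Sigma+(\tau_{t+1}-\tau_t)P^{l-1}\Sigma .
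\]
The partial sums of $P^l-P^{l-1}$ have entries in $[-1,1]$, and $(1-\eta)^{l-1}$ is nonincreasing. By Abel summation, the first part contributes $O(\eta)$ for each $t$. The second part contributes $O(1/N)$ for each $t$. The mean is thus $N\Sigma_{kj}+O(N\eta+1)$, and $N\eta\ge1$.
\end{proof}

\begin{theorem}\label{main}
Under Assumption \ref{ass}, there is $C=C(\alpha,\kappa)$ such that, for all $n\ge3$ and $N\ge\log n$, the output of Algorithm \ref{alg} satisfies
\[
\max_{i\ne j}\,h|\hat w_{ij}-w_{ij}|\le C\sqrt{\frac{\log n}N}
\]
with probability at least $1-1/n$.
\end{theorem}
\begin{proof}
Row $i$ of $L$ is feasible for Problem \ref{LP}, and its objective value is $O(N\eta)$ by Lemma \ref{truth}. The same bound therefore holds for row $i$ of $\hat L$. Put $\Delta:=h(\hat L-L)$ and let $j\ne i$. Since row $j$ of $P$ is a probability vector, \eqref{key} gives $|(\Delta B)_{ij}|\lesssim N\eta$. On the other hand, $\|\Delta\|_\infty\le4$, so Lemma \ref{identity} gives
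\[
(\Delta B)_{ij}=N\sigma_j^2\Delta_{ij}+O(N\eta).
\]
Hence $|\Delta_{ij}|\lesssim\eta$.
\end{proof}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, let $\delta\ge C\eta$ and $\tilde w_{ij}:=\max\{\hat w_{ij}-\delta/h,0\}$. With probability at least $1-1/n$, the graph of $\tilde w$ has no false edge, contains every edge with $hw_{ij}>2\delta$, and satisfies
\[
h^2\sum_{j\ne i}(\tilde w_{ij}-w_{ij})^2\le\min\{4d_i\delta^2,\ 2\delta\}\qquad(i=1,\dots,n).
\]
In particular, if all positive weights are at least a known $w_{\min}$, then $O((hw_{\min})^{-2}\log n)$ steps suffice to recover the edge set exactly.
\end{corollary}
\begin{proof}
Theorem \ref{main} gives $0\le h(w_{ij}-\tilde w_{ij})\le\min\{hw_{ij},2\delta\}$, and $\sum_{j\ne i}hw_{ij}\le1$. For the last claim, take $\delta=hw_{\min}/3$.
\end{proof}

\begin{remark}
The proofs use only that $P$ is nonnegative with row sums at most one and diagonal at least $\alpha$. Theorem \ref{main} therefore also holds for the loopy Laplacians of \cite{SS}, if the constraint $\sum_jK_{ij}=0$ is replaced by $\sum_jK_{ij}\ge0$. The conclusion still concerns only the weights with $i\ne j$.
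\end{remark}

\subsection{Lower Bound}
A standard application of Fano's inequality shows that Theorem \ref{main} and the last claim of Corollary \ref{cor} are optimal up to constants.

\begin{theorem}\label{fano}
Let the noise be standard Gaussian and $x_0=0$. Let $n\ge18$, $0<\delta\le1/4$ and $N\le\log(n-2)/(12\delta^2)$. There is a family in $\cL_{1/2}$, with out-degrees at most two and all positive weights at least $\delta/h$, with the following property. Every estimator has error $\max_{i\ne j}h|\hat w_{ij}-w_{ij}|\ge\delta/2$ with probability at least $1/2$ on some member. Likewise, every estimator of the edge set fails with probability at least $1/2$ on some member.
\end{theorem}
\begin{proof}
Let $L^0$ have $hw_{i1}=1/4$ for all $i\ge2$ and no other edges. For $j=3,\dots,n$, obtain $L^j$ by adding an edge with $hw_{2j}=\delta$. Under $L^j$, the difference $y_t:=x_{t,j}-x_{t,2}$ satisfies
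\[
y_t=(3/4-\delta)y_{t-1}+\eps_{t,j}-\eps_{t,2},
\]
so $\E y_t^2\le32/7$. The Kullback--Leibler divergence of the trajectory under $L^j$ from the trajectory under $L^0$ is $\frac{\delta^2}2\sum_{t<N}\E y_t^2\le3N\delta^2$. By Fano's inequality, any guess of a uniformly random $j$ is wrong with probability at least
\[
1-\frac{3N\delta^2+\log2}{\log(n-2)}\ge\frac12 .
\]
The edge set determines $j$, and so does an estimate with error less than $\delta/2$.
\end{proof}

\subsection{Existing Algorithm}
We now analyze problem \eqref{LS} over $K\in\cL$. It is a projection onto a polyhedral cone, so it has a solution, which need not be unique. The following statements apply to every solution $L^{\rm LS}$.

\begin{theorem}\label{thmLS}\leavevmode
\begin{enumerate}
\item[(a)] Under Assumption \ref{ass}, there is $C=C(\alpha,\kappa)$ such that, for $N\ge C\log n$, with probability at least $1-1/n$,
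\[
\max_i\,h\Big(\sum_j(L^{\rm LS}_{ij}-L_{ij})^2\Big)^{1/2}\le C\Big(\frac{\log n}N\Big)^{1/6}.
\]
\item[(b)] Let the noise be standard Gaussian and $x_0=0$. There are absolute constants $c,C>0$ such that, whenever $C\log n\le N\le n^{1/10}$, some $L\in\cL_{1/2}$ with $L_{12}=0$ satisfies
\[
h|L^{\rm LS}_{12}|\ge c\Big(\frac{\log n}N\Big)^{1/6}
\]
with probability at least $1-Cn^{-1/2}$.
\end{enumerate}
\end{theorem}

Write $X_j:=Sx^{(j)}$ for the regressors. Both parts use the splitting $\I=(\I-H_\theta^2)+H_\theta^2$ into low and high frequencies.

\begin{lemma}\label{split}
Let Assumption \ref{ass} hold and $0<\theta\le1$, and suppose that $x_0=0$ or $\theta\ge N^{-1/3}$. Let the sequence $y'$ be a linear function of the noise with $\|\Cov y'\|\lesssim1$. On the event of Proposition \ref{HW}, for all $j$,
\[
\|(\I-H_\theta^2)^\top y'\|^2\lesssim N\theta+\log n,\qquad
\big|\ip{y'}{H_\theta^2X_j}-\E\ip{y'}{H_\theta^2X_j}\big|\lesssim N\Big(\frac\eta{\sqrt\theta}+\frac{\eta^2}{\theta^2}\Big).
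\]
For $y'=\eps^{(i)}$ the expectation is zero.
\end{lemma}
\begin{proof}
The first bound follows from \eqref{filternorms} and Proposition \ref{HW}. For the second, note that
\[
(H_\theta x)_t=\theta\sum_{l\ge1}(1-\theta)^{l-1}(x_t-x_{t-l}).
\]
By \eqref{var} and convexity, each coordinate has variance $O(1/\theta)$. By \eqref{filternorms} and \eqref{mean},
\[
\|\E H_\theta x^{(j)}\|^2\lesssim\theta^{-2}\|x_0\|_\infty^2\log(N+1)\lesssim N/\theta .
\]
Thus $\E\|H_\theta^2X_j\|^2\lesssim N/\theta$. Moreover, $H_\theta^2=(\I-(1-\theta)S)^{-2}\nabla^2$, so \eqref{cov} gives $\|\Cov(H_\theta^2X_j)\|\lesssim\theta^{-4}$. Now apply Proposition \ref{HW}. The last claim holds because $(H_\theta^2X_j)_t$ is determined by $x_0,\dots,x_{t-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmLS}(a)]
Fix $i$. Let $v^\top$ be row $i$ of $h(L-L^{\rm LS})$, and put $y:=\sum_jv_jX_j$ and $\theta:=\eta^{2/3}$. The residual sequence of node $i$ is $\eps^{(i)}-y$. Comparison with the feasible point $L$ gives $\|y\|^2\le2\ip{\eps^{(i)}}y$. By Lemma \ref{split},
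\[
|\ip{\eps^{(i)}}y|\le|\ip{(\I-H_\theta^2)^\top\eps^{(i)}}y|+\sum_j|v_j|\,|\ip{\eps^{(i)}}{H_\theta^2X_j}|\lesssim\sqrt{N\theta}\,\|y\|+N\theta\|v\|_1 .
\]
Hence $\|y\|^2\lesssim N\theta(1+\|v\|_1)$.

For a lower bound on $\|y\|$, we use $(H_\eta\nabla y)_{t+1}=v^\top z_t$. This gives
\[
16\|y\|^2\ge\sum_{t=1}^{N-1}(v^\top z_t)^2\ge v^\top\Big(\sum_{t=1}^{N-1}(2z_t-\eps_t)\eps_t^\top\Big)v\ge(N-1)\|v\|^2-O(N\eta\|v\|_1^2).
\]
The last step holds because, as in Lemma \ref{truth}, the matrix in par\-en\-the\-ses equals $(N-1)\Sigma$ up to $O(N\eta)$ in each entry.

The Laplacian constraint gives $\|v\|_1\le2hL^{\rm LS}_{ii}+2hL_{ii}\le4+2\|v\|$. Therefore
\[
\|v\|^2\lesssim\theta(1+\|v\|)+\eta(1+\|v\|^2).
\]
If $\eta$ is below a small constant, we conclude that
\begin{equation}\label{LSbounds}
\|v\|^2\lesssim\theta,\qquad\|v\|_1\lesssim1,\qquad\|y\|^2+|\ip{\eps^{(i)}}y|\lesssim N\theta .
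\end{equation}
Since $\sqrt\theta=(\log n/N)^{1/6}$, this proves (a).
\end{proof}

Part (b) is proved in Appendix \ref{app}.

\subsection{Comparison}
Table \ref{table} lists the trajectory length needed to estimate all $hw_{ij}$ to a small accuracy $\delta$, in the worst case under Assumption \ref{ass}.

\begin{table}[ht]
\centering
\caption{Trajectory length for accuracy $\delta$. The lower bound in the second row is proved while it does not exceed $n^{1/10}$.}\label{table}
\begin{tabular}{lcc}
\toprule
Estimator&Length&Theorem\\
\midrule
Algorithm \ref{alg}&$O(\delta^{-2}\log n)$&\ref{main}\\
Constrained least squares \eqref{LS}&$\Theta(\delta^{-6}\log n)$&\ref{thmLS}\\
Any estimator&$\Omega(\delta^{-2}\log n)$&\ref{fano}\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:con}
Under Assumption \ref{ass}, neither high degrees nor slow mixing make the edge weights harder to estimate. The entrywise minimax rate over all directed graphs equals the rate for a star with one additional edge. Linear programming attains this rate, and constrained least squares does not.

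Three questions remain open. First, our constants deteriorate as $\alpha\to0$, and we do not know the minimax rate over all stochastic matrices. Second, the moments $F_0$ use that the noise at different nodes is uncorrelated. Correlated noise, which arises for instance from exact sampling of a continuous-time model, is not covered. Third, optimality is proved over the class $\cL_\alpha$, and we do not claim it for subclasses in which $h\max_iL_{ii}$ tends to zero.

\appendix
\section{Worst-Case Instance of Least Squares}\label{app}
We prove Theorem \ref{thmLS}(b). In the instance, node $1$ follows a large group $F$ that carries a faint copy of the state of node $2$. Least squares moves a constant amount of weight from $F$ to a group $R$ of random walks, in order to fit the noise. It then makes up for the lost signal with a false edge to node $2$.

Put $\theta:=\eta^{2/3}$ and $b:=\gamma\sqrt\theta$, where $\gamma\le1/2$ is a small absolute constant fixed in Step 1. Implied constants do not depend on $\gamma$. After all other constants are fixed, we take $\eta$ small enough, which the hypothesis $N\ge C\log n$ allows. Note that $\eta/\theta=\sqrt\theta$ is then small, and that $N\theta^3=\log n$.

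Split $\{3,\dots,n\}$ into sets $R$ and $F$ whose sizes differ by at most one. Define $P=\I-hL$ as follows.
\begin{itemize}
\item Each node of $R$ has weight $1$ on itself. Every other node has weight $1/2$ on itself.
\item Node $2$ spreads weight $1/2$ uniformly over $R$.
\item Each node of $F$ has weight $b$ on node $2$ and spreads weight $1/2-b$ uniformly over $R$.
\item Node $1$ spreads weight $1/2$ uniformly over $F$.
\end{itemize}
Let $\bar X_R$ and $\bar X_F$ be the averages of the $X_j$ over the two sets. With $G:=S(\I-S/2)^{-1}$, we have $\|G\|\le2$ and, for $f\in F$,
\begin{equation}\label{regressors}
X_2=G\big(\eps^{(2)}+\tfrac12\bar X_R\big),\quad
X_f=G\big(\eps^{(f)}+bX_2+(\tfrac12-b)\bar X_R\big),\quad
X_1=G\big(\eps^{(1)}+\tfrac12\bar X_F\big).
\end{equation}
Since $\E\|\bar X_R\|^2\lesssim N^2/n$, every $j\notin R$ has $\|\Cov X_j\|\lesssim1$. From now on, write $\eps$ for $\eps^{(1)}$. Proposition \ref{HW} and $N\le n^{1/10}$ give
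\begin{equation}\label{basic}
\|\eps\|+\|X_1\|\lesssim\sqrt N,\qquad\|\bar X_F\|\lesssim b\sqrt N+1,\qquad|\ip\eps{X_2}|+|\ip\eps{\bar X_F}|\lesssim N\eta .
\end{equation}

Row $1$ of \eqref{LS} minimizes $\|\nabla x^{(1)}-\sum_{j\ne1}p_j(X_j-X_1)\|^2$ over the numbers $p_j=-hK_{1j}\ge0$. Let $v$ and $y$ be defined for $i=1$ as in the proof of part (a), so that \eqref{LSbounds} holds. We must bound $v_2=h|L^{\rm LS}_{12}|$ from below. The \emph{gain} of a feasible point is $\|\eps\|^2$ minus its objective value. The optimal gain is $2\ip\eps y-\|y\|^2$.

\medskip\noindent\textbf{Step 1. The optimal gain is at least $N\theta/50$.}
Let $k:=\lfloor N\theta/10\rfloor$. Let $\varphi$ be the orthogonal projection of $\eps$ onto the span of the sequences $\sin(\pi l(t-1)/N)$, where $1\le t\le N$ and $1\le l\le k$, each extended by zero at $t=0$. Then $\|\varphi\|^2$ is a $\chi^2_k$ variable. Since $k/\log n$ is large, $k/2\le\|\varphi\|^2\le2k$ with probability $1-O(1/n)$. Condition on such a value of $\eps$.

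We have $\varphi_0=\varphi_1=0$. The sines are eigenvectors of the Dirichlet Laplacian of a path, with eigenvalues at most $(\pi k/N)^2$. Hence $\zeta:=(2(\varphi_{t+1}-\varphi_t))_{t=1}^{N-1}$ satisfies
\[
\|\zeta\|^2\le8\pi^2k^3/N^2\le\tfrac1{10}\log n .
\]
For $j\in R$, the sequence $X_j$ consists of the partial sums of the standard Gaussian vector $g_j:=(\eps_{t,j})_{t=1}^{N-1}$. Consider the feasible point
\[
p_j:=\frac1{2|R|}\exp\big(\ip\zeta{g_j}-\tfrac12\|\zeta\|^2\big)\quad(j\in R),\qquad p_j:=0\quad(j\notin R).
\]
The exponential factor is the density that shifts the mean of $g_j$ to $\zeta$. Therefore $\E\sum_jp_j=1/2$ and $\E\sum_jp_jX_j=\varphi$. Its square is $e^{\|\zeta\|^2}$ times the density that shifts the mean to $2\zeta$. By independence,
\[
\Var\sum_jp_j\lesssim n^{-9/10},\qquad\E\Big\|\sum_jp_jX_j-\varphi\Big\|^2\lesssim N^3n^{-9/10}.
\]
Thus $|\sum_jp_j-1/2|\le N^{-1/2}$ and $\|\sum_jp_jX_j-\varphi\|\le1$ with probability $1-O(n^{-1/2})$.

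Since $\nabla x^{(1)}=\eps+(\bar X_F-X_1)/2$, the residual of this point is $\eps-\varphi-u$, where $u=-\bar X_F/2+u_0$ and $\|u_0\|\lesssim1$. By \eqref{basic}, its gain is
\[
\|\varphi\|^2+2\ip{\eps-\varphi}u-\|u\|^2\ge k/2-O(\gamma N\theta+N\eta).
\]
This is at least $N\theta/50$ when $\gamma$ and $\eta$ are small.

\medskip\noindent\textbf{Step 2. A constant amount of weight leaves $F$.}
Let $m:=\sum_{j\in R}v_j$. Every term of this sum is nonnegative. Let $\theta':=\nu\theta$ for a constant $\nu\in(0,1)$. Completing the square gives
\[
2\ip\eps y-\|y\|^2\le\|(\I-H_{\theta'}^2)^\top\eps\|^2+2\sum_j|v_j|\,|\ip\eps{H_{\theta'}^2X_j}| .
\]
We bound the first term and the terms with $j\in R$ by Lemma \ref{split}. For $j\notin R$, the inner product has mean zero and $\|\Cov X_j\|\lesssim1$, so it is $O(N\eta)$ by Proposition \ref{HW}. Step 1 and $\|v\|_1\lesssim1$ now give
\[
N\theta\lesssim\nu N\theta+\nu^{-2}N\theta\,m+N\eta ,
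\]
with an implied constant independent of $\nu$. Fixing a small $\nu$, we obtain $m\ge c_1$ for an absolute constant $c_1>0$. Finally, $\sum_jv_j=0$, $v_2\ge0$ and $|v_1|\lesssim\sqrt\theta$. Therefore
\begin{equation}\label{massF}
\sum_{f\in F}v_f\le-c_1/2 .
\end{equation}

\medskip\noindent\textbf{Step 3. The optimality conditions.}
Let $r:=\eps-y$ be the optimal residual. The fitted sequence is $y+(\bar X_F-X_1)/2$. The Karush--Kuhn--Tucker conditions say that $r$ is orthogonal to the fitted sequence and that $\ip r{X_2-X_1}\le0$. By \eqref{LSbounds} and \eqref{basic},
\[
\ip r{X_2}\le\ip r{X_1}=2\ip ry+\ip r{\bar X_F}=O(N\theta).
\]
Since $\ip\eps{X_2}=O(N\eta)$, it follows that
\begin{equation}\label{kkt}
\ip y{X_2}\ge-O(N\theta).
\end{equation}

\medskip\noindent\textbf{Step 4. The false edge.}
Lemma \ref{split} with $y'=X_2$, together with \eqref{LSbounds}, gives
\begin{equation}\label{expand}
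\ip y{X_2}=\sum_jv_j\lambda_j+O(N\theta),\qquad\lambda_j:=\E\ip{H_\theta^2X_j}{X_2}.
\end{equation}
From \eqref{regressors}, we have $|\lambda_2|\lesssim N$ and $|\lambda_1|\lesssim bN+1$. For $j\in R$, we have $|\lambda_j|\lesssim\E\|X_j\|^2/|R|\lesssim1$. Thus node $1$ and the nodes of $R$ contribute $O(N\theta)$ to \eqref{expand}.

By symmetry, $\lambda_f$ has the same value for all $f\in F$. With $Y:=G\eps^{(2)}$, this value is
\[
\lambda_f=b\,\E\ip{H_\theta^2GY}Y+O(1).
\]
The matrices $G$ and $G-S$ are nonnegative, so $\E\ip{GY}Y\ge\E\ip{SY}Y\ge(N-2)/2$. By \eqref{filternorms} and the Cauchy--Schwarz inequality, $|\E\ip{(\I-H_\theta^2)GY}Y|\lesssim N\sqrt\theta$. Hence $\lambda_f\ge bN/4$ for small $\eta$.

Combining this with \eqref{massF}, \eqref{kkt} and \eqref{expand}, we obtain
\[
\frac{c_1}8\,bN\lesssim Nv_2+N\theta .
\]
Since $b=\gamma\sqrt\theta$, small $\theta$ gives $v_2\ge c\sqrt\theta=c(\log n/N)^{1/6}$. The events used above hold together with probability $1-O(n^{-1/2})$. This proves Theorem \ref{thmLS}(b). \qed

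\end{document}
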